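# Moment Error Bounds and the Limits of Row Rearrangement for the Extended Vertical LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Xiu bound the error in an extended vertical linear complementarity problem with $k+1$ blocks of order $n$ and the row $\mathcal W$-property by reducing it to one of exponentially many two-block problems. We show how far this reduction can be improved in the $\infty$-norm. We admit any fixed two-block problems with the row $\mathcal W$-property, of any order, connected to the original problem by affine maps. Suppose that their condition numbers and sensitivity bounds may exceed the original ones by a factor $\lambda\ge1$. Then $\lceil (k+1)2^{-\lambda/8}\rceil^n$ such problems always suffice, while $((k+1)2^{-8\lambda})^n$ are necessary for diagonally dominant examples of arbitrarily large order. The proof uses a new error bound. Under the row $\mathcal W$-property with condition number $\kappa$, the $p$th moments of the components of a random residual bound those of the error, independently of $n$, once $p$ exceeds a constant multiple of $\kappa\log(k+1)$. For $\kappa\ge 3$, this order of $p$ is best possible.

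**Key words.** Global error bound; row $\mathcal W$-property; extended vertical LCP; row rearrangement; lower bound.

## 1 Introduction

Let $k\ge1$, $\mathbf M=(M_0,\dots,M_k)$ and $\mathbf q=(q_0,\dots,q_k)$, where $M_j\in\mathbb R^{n\times n}$ and $q_j\in\mathbb R^n$. The extended vertical linear complementarity problem EVLCP$(\mathbf M,\mathbf q)$ is the equation

$$r(x):=\min(M_0x+q_0,\dots,M_kx+q_k)=0, \tag{1.1}$$

with the minimum taken componentwise. It contains the standard LCP and the vertical LCP of Cottle and Dantzig [3]. It has exactly one solution $x^*=x^*(\mathbf q)$ for every $\mathbf q$ if and only if $\mathbf M$ has the row $\mathcal W$-property [5].

Under this property, Zhang, Chen and Xiu [14] extended the error bound of Chen and Xiang [2] for the P-matrix LCP. In the $\infty$-norm, their Theorem 4.1 and Remark 4.1 give

$$\frac{\|r(x)\|}{\|\mathbf M\|}\le\|x-x^*\|\le\beta(\mathbf M)\,\|r(x)\|. \tag{1.2}$$

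Here $\|\mathbf M\|=\max_j\|M_j\|$, and $\beta(\mathbf M)$ is the maximum of $\|[(I-D)M_j'+DM_m']^{-1}\|$ over all row rearrangements $\mathbf M'$ of $\mathbf M$, all pairs of blocks of $\mathbf M'$, and all diagonal matrices $0\le D\le I$. The ratio of the two sides of (1.2) is the condition number

$$\kappa(\mathbf M):=\|\mathbf M\|\,\beta(\mathbf M)\ge1.$$

The proof in [14] retains two of the $k+1$ alternatives in each row, so as to obtain a two-block problem that still has the solution $x^*$. Nothing is lost in the constants, but the two-block problem depends on the data. Wu and Wang [11] noted that there are $\binom{k+1}{2}^n$ candidates, and they replaced the rearrangements by convex combinations of all blocks.

There is another way to reach two blocks. With auxiliary variables, a long minimum can be written as nested binary minima. Borzechowski et al. [1] used this to reduce the vertical P-matrix LCP to a single P-matrix LCP, and Klaus [7] gave a related reduction for linear programs over grids. These works concern running time. One may ask whether a better choice of auxiliary variables would replace the exponentially many problems of [14] by one, or by a few, without harming the constants in (1.2).

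In this paper, we show that this is impossible and determine the trade-off. Let $R_l(\mathbf M,\lambda)$ be the least number of fixed $(l+1)$-block problems with the row $\mathcal W$-property that together solve (1.1) for all $\mathbf q$, through affine maps, and lose at most a factor $\lambda\ge1$ in condition number and sensitivity (Definition 4.1). We prove

$$(k+1)(l+1)^{-8\lambda}\ \le\ R_l(\mathbf M,\lambda)^{1/n}\ \le\ \big\lceil (k+1)(l+1)^{-\lambda/8}\big\rceil . \tag{1.3}$$

The upper bound holds for every $\mathbf M$ with the row $\mathcal W$-property. The lower bound holds for explicit block matrices of large order that satisfy both sufficient conditions of [14, Theorems 4.3 and 4.4]. No restriction is placed on the order or sign pattern of the substitute problems, and they need not be diagonally dominant or contractive. Thus, in the worst case, a reduction to two blocks with loss $o(\log k)$ needs $(k+1)^{(1-o(1))n}$ problems. Retaining two alternatives per row attains this number with no loss.

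The lower bound comes from a strengthening of (1.2). Put $H_k=1+\frac12+\dots+\frac1k$. If $\mathbf M$ has the row $\mathcal W$-property and $p\ge2(\kappa(\mathbf M)+2)H_k$, then for random $x$ and $\mathbf q$,

$$\max_i\big(\mathbb E|x_i-x_i^*|^p\big)^{1/p}\le2\beta(\mathbf M)\max_i\big(\mathbb E|r_i(x)|^p\big)^{1/p}. \tag{1.4}$$

From (1.2) one obtains this only with $n^{1/p}$ in place of $2$. We also show that no constant independent of $n$ exists for block matrices with $\kappa(\mathbf M)\le\kappa_0$ when $1\le p<\frac12(\kappa_0-1)\ln(k+1)$.

The closest lower bound known to us is due to Zhang, Jiang, He and Wang [13]. They showed that a feedforward network of binary maxima and minima, with weight matrices of $\infty$-norm at most one, needs logarithmic depth to approximate a maximum. Our problems are implicit and have no layers. Depth alone is not an obstruction either, since two hidden ReLU layers with unrestricted weights compute any maximum [15]. Inequality (1.4) resembles Šneĭberg's theorem on the stability of invertibility in interpolation scales [9]. That theorem concerns interior points of a scale, whereas we start from the endpoint $p=\infty$. Our proof combines a row rearrangement with the classical Poisson representation of stable and max-stable laws [6, 8].

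Section 2 collects facts on row representatives and defines the extremal block matrices. In Section 3, we prove (1.4) and its sharpness. In Section 4, we prove (1.3). Section 5 contains four examples.

Throughout, $\|\cdot\|$ is the $\infty$-norm, $A_{i\cdot}$ is the $i$th row of $A$, and $e_i$ is the $i$th unit vector. For numbers $a^1,\dots,a^K$, we write $\|(a^s)_s\|_p=(\sum_s|a^s|^p)^{1/p}$. Let $J=\{0,\dots,k\}$. We use the inequalities $\ln(k+1)\le H_k\le\log_2(k+1)$.

## 2 Row representatives

A *selection* is a map $\pi:\{1,\dots,n\}\to J$. It defines the *representative* $M_\pi$, with rows $(M_\pi)_{i\cdot}=(M_{\pi(i)})_{i\cdot}$, and the vector $q_\pi$, with entries $(q_{\pi(i)})_i$. Let $\mathcal C(\mathbf M)$ be the set of matrices $\sum_jD_jM_j$, where the $D_j$ are nonnegative diagonal matrices with sum $I$.

**Lemma 2.1** [10] $\mathbf M$ has the row $\mathcal W$-property if and only if every matrix in $\mathcal C(\mathbf M)$ is nonsingular.

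The next lemma uses standard arguments. Part (i) is in [11], and two-block results related to (ii) are in [4, 12].

**Lemma 2.2** Let $\mathbf M$ have the row $\mathcal W$-property.

(i) For any $x$ and $\mathbf q$, there is $G\in\mathcal C(\mathbf M)$ with $r(x)=G(x-x^*)$.

(ii) For any $G\in\mathcal C(\mathbf M)$, the inverse $G^{-1}$ is a convex combination of the matrices $M_\pi^{-1}$.

**Proof:** The number $r_i(x)=r_i(x)-r_i(x^*)$ lies between the least and the greatest of the numbers $(M_j(x-x^*))_i$. This gives (i).

For (ii), let $G=\sum_jD_jM_j$ and $d_\pi=\prod_i(D_{\pi(i)})_{ii}$. The determinant and the adjugate are affine in each row, so

$$\det G=\sum_\pi d_\pi\det M_\pi,\qquad \operatorname{adj}G=\sum_\pi d_\pi(\det M_\pi)M_\pi^{-1}.$$

Since $\mathcal C(\mathbf M)$ is convex, Lemma 2.1 shows that all these determinants have the same sign. Dividing the second identity by the first proves (ii). ∎

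Each representative is a block of some row rearrangement. Hence

$$\beta(\mathbf M)=\max_\pi\|M_\pi^{-1}\|=\max_{G\in\mathcal C(\mathbf M)}\|G^{-1}\|. \tag{2.1}$$

Our lower bounds use the following block matrices, which are built on the butterfly network.

**Definition 2.1** Let $T\ge2$, $\kappa_0>1$, and $\gamma=(\kappa_0-1)/(\kappa_0+1)$. Index the components by pairs $(t,a)$ with $1\le t\le T$ and $a\in J^T$, so that $n=T(k+1)^T$. Let $a[t\to j]$ be the word $a$ with its $t$th letter replaced by $j$. The *butterfly* is the block matrix given, for $j\in J$, by

$$(M_jx)_{(t,a)}=\begin{cases}x_{(t,a)}-\gamma\,x_{(t+1,\,a[t\to j])},&t<T,\\ x_{(T,a)},&t=T.\end{cases}$$

Its blocks are triangular, strictly diagonally dominant M-matrices. Every matrix in $\mathcal C(\mathbf M)$ is unit triangular, so the row $\mathcal W$-property holds.

Given a selection $\pi$ and a word $a$, put

$$a^1=a,\qquad j_t=\pi(t,a^t),\qquad a^{t+1}=a^t[t\to j_t].$$

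We call $(t,a^t)_{t=1}^T$ the *path* from $a$, and $(j_1,\dots,j_T)$ its *itinerary*. Back substitution gives

$$(M_\pi^{-1}q_\pi)_{(1,a)}=\sum_{t=1}^T\gamma^{t-1}(q_{j_t})_{(t,a^t)},\qquad a^T=(j_1,\dots,j_{T-1},a_T). \tag{2.2}$$

Rows with $t>1$ give shorter sums of the same form. Therefore

$$\beta(\mathbf M)=\frac{1-\gamma^T}{1-\gamma}\le\kappa_0,\qquad \kappa(\mathbf M)=(1-\gamma^T)\kappa_0\le\kappa_0. \tag{2.3}$$

## 3 Moment error bounds

In this section, $\mathbf M$ has the row $\mathcal W$-property, $\beta=\beta(\mathbf M)$ and $\kappa=\kappa(\mathbf M)$. We first compare one row of the inverses of many representatives. The idea is to form a new representative that copies, in each row, the representative giving that row the largest weight.

**Lemma 3.1** Fix an index $i$. Let $\pi_1,\pi_2,\dots$ be selections, let $w_1,w_2,\dots$ be real numbers tending to zero, and put $u^\nu=w_\nu e_i^TM_{\pi_\nu}^{-1}$. Let $a_g^{(m)}$ be the $m$th largest of the numbers $|u_g^1|,|u_g^2|,\dots$, counted with multiplicity. Then

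$$\sum_{g=1}^na_g^{(1)}\le\beta\max_\nu|w_\nu|+(1+\kappa)\sum_{g=1}^n\sum_{m=2}^{k+1}a_g^{(m)}. \tag{3.1}$$

**Proof:** For each $g$, choose $\nu(g)$ with $|u_g^{\nu(g)}|=a_g^{(1)}$. Define a selection by $\sigma(g)=\pi_{\nu(g)}(g)$. Since $u^\nu M_{\pi_\nu}=w_\nu e_i^T$, we have

$$u^\nu M_\sigma=w_\nu e_i^T+\sum_{g:\ \pi_\nu(g)\ne\sigma(g)}u_g^\nu\big[(M_\sigma)_{g\cdot}-(M_{\pi_\nu(g)})_{g\cdot}\big].$$

Introduce the row vectors

$$v_{gj}=\big[(M_\sigma)_{g\cdot}-(M_j)_{g\cdot}\big]M_\sigma^{-1}=e_g^T-(M_j)_{g\cdot}M_\sigma^{-1}.$$

The absolute values of the entries of $v_{gj}$ sum to at most $1+\kappa$. Let $b_{gj}=\max\{|u_g^\nu|:\pi_\nu(g)=j\}$, with $b_{gj}=0$ if there is no such $\nu$. Multiplying the first identity by $M_\sigma^{-1}$ yields, componentwise,

$$|u^\nu|\le\Big(\max_{\nu'}|w_{\nu'}|\Big)\,|e_i^TM_\sigma^{-1}|+\sum_g\sum_{j\ne\sigma(g)}b_{gj}|v_{gj}|.$$

The right side does not depend on $\nu$. Taking the maximum over $\nu$ in each component and adding the components gives

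$$\sum_ga_g^{(1)}\le\beta\max_\nu|w_\nu|+(1+\kappa)\sum_g\sum_{j\ne\sigma(g)}b_{gj}.$$

For fixed $g$, the nonzero numbers among the $k$ values $b_{gj}$, $j\ne\sigma(g)$, are attained at distinct indices $\nu$, none equal to $\nu(g)$. Their sum is thus at most $a_g^{(2)}+\dots+a_g^{(k+1)}$. ∎

We shall apply (3.1) with heavy-tailed random weights. These make the first order statistic much larger, on average, than the following ones.

**Lemma 3.2** Let $1<p<\infty$ and $1/p+1/p'=1$. For $s=1,\dots,K$, let $\zeta^s_1<\zeta^s_2<\cdots$ be the points of independent Poisson processes of rate one on $(0,\infty)$. For real $c^1,\dots,c^K$, the $m$th largest of all the numbers $|c^s|(\zeta^s_\nu)^{-1/p'}$ has expectation $\mu_m\|(c^s)_s\|_{p'}$, where $\mu_m=\Gamma(m-1+1/p)/\Gamma(m)$. Moreover,

$$\frac{\mu_1+\dots+\mu_{k+1}}{\mu_1}=P_k:=\prod_{j=1}^k\Big(1+\frac1{pj}\Big). \tag{3.2}$$

**Proof:** Put $c=\|(c^s)_s\|_{p'}$. The count of numbers exceeding $h>0$ is a Poisson variable with mean $\sum_s(|c^s|/h)^{p'}=(c/h)^{p'}$. Hence the $m$th largest has the same law as $c\,(\zeta^1_m)^{-1/p'}$. Since $\zeta_m^1$ has density $t^{m-1}e^{-t}/\Gamma(m)$, the expectation is $c\mu_m$.

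The recursion for $\Gamma$ gives $\mu_{k+1}/\mu_1=P_{k-1}/(pk)$, with $P_0=1$. Now (3.2) follows by induction on $k$. ∎

Define

$$\eta=(1+\kappa)(P_k-1). \tag{3.3}$$

**Proposition 3.1** Let $1<p<\infty$ and $\eta<1$. If $G_sy^s=\rho^s$ with $G_s\in\mathcal C(\mathbf M)$ for $s=1,\dots,K$, then

$$\max_i\|(y_i^s)_s\|_p\le\frac{\beta}{1-\eta}\max_g\|(\rho_g^s)_s\|_p. \tag{3.4}$$

**Proof:** For fixed $\rho^1,\dots,\rho^K$, the left side is a convex function of $(G_1^{-1},\dots,G_K^{-1})$. By Lemma 2.2(ii), we may assume that $G_s=M_{\pi_s}$.

Fix $i$ and real numbers $w^s$ with $\|(w^s)_s\|_{p'}=1$. Put

$$u^s=w^se_i^TM_{\pi_s}^{-1},\qquad U=\sum_g\|(u_g^s)_s\|_{p'}.$$

Apply Lemma 3.1 to the family indexed by pairs $(s,\nu)$, with selections $\pi_s$ and weights $w^s(\zeta^s_\nu)^{-1/p'}$. These weights tend to zero almost surely. Take expectations in (3.1), using Lemma 3.2 once for the weights and once for each $g$. We get

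$$\mu_1U\le\mu_1\beta+(1+\kappa)(\mu_2+\dots+\mu_{k+1})U=\mu_1(\beta+\eta U).$$

Hence $U\le\beta/(1-\eta)$. By Hölder's inequality,

$$\sum_sw^sy_i^s=\sum_g\sum_su_g^s\rho_g^s\le U\max_g\|(\rho_g^s)_s\|_p.$$

Maximizing over $w$ and $i$ proves (3.4). ∎

**Remark 3.1** Let $\bar\kappa\ge\kappa$ and $t=1/(\bar\kappa+2)$. Since $P_k\le e^{H_k/p}$, for $p\ge(\bar\kappa+2)H_k$ we have

$$\eta\le\frac{(1-t)(e^t-1)}t=1-\sum_{m\ge1}\frac{m\,t^m}{(m+1)!}\le1-\frac t2 .$$

Thus

$$\frac1{1-\eta}\le2(\bar\kappa+2)\qquad\text{for }p\ge(\bar\kappa+2)H_k. \tag{3.5}$$

For $p\ge2(\bar\kappa+2)H_k$, the inequality $e^{t/2}-1\le(e^t-1)/2$ gives $\eta\le\frac12$.

**Theorem 3.1** Suppose that $\mathbf M$ has the row $\mathcal W$-property, $1<p<\infty$ and $\eta<1$. Then for random $x$ and $\mathbf q$ with any joint distribution,

$$\max_i\big(\mathbb E|x_i-x_i^*|^p\big)^{1/p}\le\frac{\beta}{1-\eta}\max_i\big(\mathbb E|r_i(x)|^p\big)^{1/p}. \tag{3.6}$$

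The condition $\eta<1$ holds for $p\ge(\kappa+2)H_k$, and (1.4) holds for $p\ge2(\kappa+2)H_k$.

**Proof:** Take $K$ independent copies of $(x,\mathbf q)$. By Lemma 2.2(i), inequality (3.4) applies to their errors and residuals. Divide it by $K^{1/p}$ and let $K\to\infty$. The strong law of large numbers for nonnegative variables gives (3.6). The last assertion follows from Remark 3.1. ∎

For deterministic $x$ and $\mathbf q$, letting $p\to\infty$ in (3.6) recovers the upper bound in (1.2). We now show that the restriction on $p$ has the right order.

**Theorem 3.2** Let $\mathbf M$ be the butterfly and $\mathbf q=0$. There is a random $x$ such that, for all $p\ge1$,

$$\max_i\big(\mathbb E|x_i-x_i^*|^p\big)^{1/p}\ge\big(\gamma(k+1)^{1/p}\big)^{T-1}\max_i\big(\mathbb E|r_i(x)|^p\big)^{1/p}>0 .$$

Consequently, if $1\le p<\frac12(\kappa_0-1)\ln(k+1)$, no bound of the form (3.6), with $1/(1-\eta)$ replaced by a function of $k$, $\kappa_0$ and $p$, holds for all $\mathbf M$ with $\kappa(\mathbf M)\le\kappa_0$.

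**Proof:** Here $x^*=0$. For $b\in J^T$, put $x^b_{(t,a)}=\gamma^{T-t}$ if $a$ agrees with $b$ in its first $t-1$ letters and in its last letter. Put $x^b_{(t,a)}=0$ otherwise. For $t<T$,

$$x^b_{(t,a)}=\gamma\max_jx^b_{(t+1,\,a[t\to j])},$$

so $r(x^b)=e_{(T,b)}$.

Choose $b$ uniformly among the $(k+1)^{T-1}$ words with $b_T=0$. Then $\max_i\mathbb E|r_i(x^b)|^p=(k+1)^{1-T}$. On the other hand, $x^b_{(1,a)}=\gamma^{T-1}$ for every such $b$ and every $a$ with $a_T=0$. This proves the inequality.

Since $\ln(1/\gamma)\le2/(\kappa_0-1)$, the stated range of $p$ gives $\gamma(k+1)^{1/p}>1$. Let $T\to\infty$ and use (2.3). ∎

For $\kappa_0\ge3$, the critical order of the moments therefore lies between $\frac12(\kappa_0-1)\ln(k+1)$ and $(\kappa_0+2)H_k$. The ratio of these bounds is less than $8$, and it tends to $2$ as $k,\kappa_0\to\infty$.

## 4 Reductions to fewer blocks

We now regard $\mathbf q$ as a vector in $\mathbb R^{(k+1)n}$.

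**Definition 4.1** Let $\mathbf M$ have the row $\mathcal W$-property and let $l\ge1$. An $(l+1)$-block *model* consists of a block matrix $\mathbf A=(A_0,\dots,A_l)$ of any order with the row $\mathcal W$-property, matrices $Q_0,\dots,Q_l,C,F$, and vectors $b_0,\dots,b_l,c$, all independent of $\mathbf q$. Its *output* is

$$f(\mathbf q)=Cz(\mathbf q)+F\mathbf q+c,$$

where $z(\mathbf q)$ is the solution of

$$\min_{0\le j\le l}(A_jz+Q_j\mathbf q+b_j)=0. \tag{4.1}$$

The model *solves* $\mathbf q$ if $f(\mathbf q)=x^*(\mathbf q)$. Its *sensitivity bound* is

$$\tau=\|C\|\,\beta(\mathbf A)\max_j\|Q_j\|+\|F\|.$$

It has *loss at most* $\lambda\ge1$ if

$$\kappa(\mathbf A)\le\lambda\kappa(\mathbf M)\qquad\text{and}\qquad\tau\le\lambda\beta(\mathbf M). \tag{4.2}$$

We denote by $R_l(\mathbf M,\lambda)$ the least size of a family of $(l+1)$-block models of loss at most $\lambda$ such that each $\mathbf q$ is solved by some member.

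The number $\tau$ is the Lipschitz constant for $f$ obtained by applying (1.2) to (4.1). For the original problem, regarded as a model of itself, it equals $\beta(\mathbf M)$. So (4.2) says that passing to the model worsens neither of these two estimates by more than a factor $\lambda$. Example 5.3 shows why both conditions are imposed.

The row rearrangements of [14] form a family of two-block models of loss $1$. Standard P-matrix LCPs are two-block models with $A_0=I$, $Q_0=0$ and $b_0=0$. No rule for finding the correct member of a family is required.

The upper bound combines row rearrangement with a balanced version of the usual nesting of minima.

**Theorem 4.1** Suppose that $\mathbf M$ has the row $\mathcal W$-property. Then for $l\ge1$ and any integer $h\ge1$,

$$R_l(\mathbf M,4h)\le\big\lceil(k+1)(l+1)^{-h}\big\rceil^n. \tag{4.3}$$

For $h=1$, the loss $4h$ can be replaced by $1$. In particular, the upper bound in (1.3) holds for all $\lambda\ge1$.

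**Proof:** Split $J$ into $\lceil(k+1)(l+1)^{-h}\rceil$ nonempty groups of at most $(l+1)^h$ elements. We build one model for each assignment of a group to every row.

Given an assignment, form blocks $(M_w',q_w')$ indexed by the words $w\in\{0,\dots,l\}^h$. Their $i$th rows run through the $i$th rows of those $(M_j,q_j)$ for which $j$ is in the group assigned to $i$, with repetitions if necessary. Then $\mathcal C(\mathbf M')\subseteq\mathcal C(\mathbf M)$, so $\mathbf M'$ has the row $\mathcal W$-property.

For each $\mathbf q$, some assignment gives every row a group containing an index at which the minimum in (1.1) is attained at $x^*$. For that assignment, $x^*$ solves EVLCP$(\mathbf M',\mathbf q')$. If $h=1$, these problems are already models of loss $1$.

For $h\ge2$, put $L=\|\mathbf M\|$ and $\kappa=\kappa(\mathbf M)$. The unknown $z$ consists of $x$ and of vectors $y_w\in\mathbb R^n$ for words of length $1\le|w|<h$. Use the abbreviations $y_\emptyset=0$ and $y_w=(M_w'x+q_w')/L$ for $|w|=h$. The model is the square system

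$$\min_{0\le j\le l}(y_{wj}-y_w)=0,\qquad0\le|w|<h,$$

with output $x$. Eliminating the $y_w$ gives EVLCP$(\mathbf M',\mathbf q')$. Also $\|\mathbf A\|\le2$, $\|Q_j\|\le1/L$, $\|C\|=1$ and $F=0$.

Let $B\in\mathcal C(\mathbf A)$ and $\|Bz\|\le1$, where we now take $\mathbf q=0$ in the abbreviations. Each component of $y_w$ is within $1$ of a convex combination of the same components of the $y_{wj}$. Downward induction on $|w|$ yields matrices $G_w\in\mathcal C(\mathbf M)$ with

$$\|y_w-G_wx/L\|\le h-|w|.$$

The empty word and (2.1) give $\|x\|\le h\kappa$. It follows that $\|y_w\|\le\|x\|+h\le2h\kappa$. Thus $B$ is nonsingular, $\mathbf A$ has the row $\mathcal W$-property, and $\beta(\mathbf A)\le2h\kappa$. Hence $\kappa(\mathbf A)\le4h\kappa$ and $\tau\le2h\beta(\mathbf M)$, which proves (4.3).

For the last assertion, take $h=1$ if $\lambda<8$, and $h=\lfloor\lambda/4\rfloor$ otherwise. In both cases $h\ge\lambda/8$. ∎

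We turn to the lower bound. For a selection $\sigma$ of the blocks of a model, define $Q_\sigma$ and $b_\sigma$ row by row, like $A_\sigma$, and put

$$f_\sigma(\mathbf q)=-CA_\sigma^{-1}(Q_\sigma\mathbf q+b_\sigma)+F\mathbf q+c.$$

For each $\mathbf q$, we have $f(\mathbf q)=f_\sigma(\mathbf q)$ for some $\sigma$. We say that the model *realizes* a selection $\pi$ of $\mathbf M$ if there is one $\sigma$ such that $f_\sigma(\mathbf q)=-M_\pi^{-1}q_\pi$ for all $\mathbf q$.

**Lemma 4.1** If each $\mathbf q$ is solved by some member of a finite family of models, then each selection of $\mathbf M$ is realized by some member.

**Proof:** Fix $\pi$. Let $\Omega$ be the set of $\mathbf q$ for which $x=-M_\pi^{-1}q_\pi$ satisfies $(M_jx+q_j)_i>0$ whenever $j\ne\pi(i)$. This set is open. It contains the vector with $q_\pi=0$ and all other entries equal to $1$. On $\Omega$ we have $x^*=-M_\pi^{-1}q_\pi$.

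Therefore $\Omega$ is covered by the finitely many affine sets $\{\mathbf q:f_\sigma(\mathbf q)=-M_\pi^{-1}q_\pi\}$ arising from the members of the family. One of them must be the whole space. ∎

The moment bound limits the number of different data entries on which one output can depend strongly.

**Lemma 4.2** Suppose that an $(l+1)$-block model with $\kappa(\mathbf A)\le\bar\kappa$ realizes $\pi_1,\dots,\pi_K$. Fix $i$ and $\delta>0$. Suppose that there are distinct coordinates $\nu_1,\dots,\nu_K$ of $\mathbf q$ such that the coefficient of coordinate $\nu_s$ in the linear form $(M_{\pi_s}^{-1}q_{\pi_s})_i$ is at least $\delta$. Then

$$K\le(l+1)\Big(\frac{2(\bar\kappa+2)\tau}{\delta}\Big)^p,\qquad p=(\bar\kappa+2)H_l. \tag{4.4}$$

**Proof:** Let $\sigma_s$ be a selection through which $\pi_s$ is realized. Put $\rho^s=Q_{\sigma_s}e_{\nu_s}$ and $y^s=A_{\sigma_s}^{-1}\rho^s$. Comparing coefficients gives

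$$(Cy^s)_i-F_{i\nu_s}\ge\delta. \tag{4.5}$$

Since the $\nu_s$ are distinct, for every row $g$ we have

$$\sum_s|\rho_g^s|^p\le\sum_{j=0}^l\sum_\nu|(Q_j)_{g\nu}|^p\le(l+1)\max_j\|Q_j\|^p.$$

Apply Proposition 3.1 and (3.5) to $\mathbf A$. This gives

$$\max_g\|(y_g^s)_s\|_p\le2(\bar\kappa+2)\beta(\mathbf A)(l+1)^{1/p}\max_j\|Q_j\|.$$

Taking the $p$-norm over $s$ in (4.5) and using the triangle inequality, we obtain

$$\delta K^{1/p}\le\|C\|\max_g\|(y_g^s)_s\|_p+\|F\|\le2(\bar\kappa+2)(l+1)^{1/p}\tau.$$

This is (4.4). ∎

**Theorem 4.2** Let $k\ge1$, $\kappa_0\ge3$ and $\Lambda=\kappa_0\ln(k+1)$. Let $\mathbf M$ be the butterfly with

$$T\ge2+2(\kappa_0+2)\ln\big(2\Lambda(\Lambda+2)\big). \tag{4.6}$$

Then for all $l\ge1$ and $\lambda\ge1$,

$$R_l(\mathbf M,\lambda)\ge\big((k+1)(l+1)^{-8\lambda}\big)^n. \tag{4.7}$$

**Proof:** We may assume $(l+1)^{8\lambda}<k+1$, since otherwise (4.7) is trivial. Then $\lambda\kappa_0\le\Lambda$.

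Consider one model of loss at most $\lambda$. By (2.3), both $\kappa(\mathbf A)$ and $\tau$ are at most $\lambda\kappa_0$. Fix $a\in J^T$, and let $K$ be the number of different itineraries from $a$ among the selections that the model realizes. Choose one selection for each itinerary.

By (2.2), the data entry $(q_{j_T})_{(T,a^T)}$ has coefficient $\gamma^{T-1}$ in $(M_\pi^{-1}q_\pi)_{(1,a)}$, and its position in $\mathbf q$ determines the itinerary. So Lemma 4.2 applies with $\delta=\gamma^{T}$ and $\bar\kappa=\lambda\kappa_0$. Using $p\le\lambda H_l(\kappa_0+2)$ and $\ln(l+1)\le\lambda H_l$, we find

$$\ln K\le\lambda H_l\Big[1+(\kappa_0+2)\ln\big(2\Lambda(\Lambda+2)\big)+T(\kappa_0+2)\ln\frac1\gamma\Big].$$

By (4.6), the first two terms in the brackets sum to at most $T/2$. The series $\ln(1/\gamma)=2\sum_{m\ge0}\kappa_0^{-2m-1}/(2m+1)$ shows that $(\kappa_0+2)\ln(1/\gamma)$ decreases in $\kappa_0$. For $\kappa_0\ge3$, it is therefore at most $5\ln2<7/2$. Consequently,

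$$K\le e^{4\lambda H_lT}. \tag{4.8}$$

Call a selection $\pi$ *bijective* if, for each $t$, the map $a\mapsto a[t\to\pi(t,a)]$ is a permutation of $J^T$. This means that, for each $t$ and each choice of the letters other than $a_t$, the map $a_t\mapsto\pi(t,a)$ is a permutation of $J$. The number of bijective selections is thus

$$\big((k+1)!\big)^{T(k+1)^{T-1}}\ge\Big(\frac{k+1}e\Big)^n.$$

For a bijective selection, the paths from the $(k+1)^T=n/T$ starting words visit every index $(t,a)$. Such a selection is therefore determined by its $n/T$ itineraries. By (4.8), one model realizes at most $e^{4\lambda H_ln}$ bijective selections.

Lemma 4.1 now gives

$$R_l(\mathbf M,\lambda)^{1/n}\ge(k+1)e^{-1-4\lambda H_l}\ge(k+1)e^{-5\lambda H_l}.$$

Since $H_l\le\log_2(l+1)$ and $5/\ln2<8$, this implies (4.7). ∎

**Corollary 4.1** Put $\ell=\ln(k+1)/\ln(l+1)$.

(i) Every $\mathbf M$ with the row $\mathcal W$-property has a single $(l+1)$-block model of loss at most $4\lceil\ell\rceil$ that solves all $\mathbf q$.

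(ii) For the block matrices of Theorem 4.2, no model of loss less than $\ell/8$ solves all $\mathbf q$.

(iii) For the same block matrices, if $0<\varepsilon<1$ and $1\le\lambda\le\varepsilon\ell/8$, then $R_l(\mathbf M,\lambda)\ge(k+1)^{(1-\varepsilon)n}$.

**Proof:** Take $h=\lceil\ell\rceil$ in Theorem 4.1 for (i). Parts (ii) and (iii) follow from (4.7). ∎

**Remark 4.1** The lower bound hardly uses the restriction on $\tau$. If the second condition in (4.2) is replaced by $\tau\le\gamma^{-T/10}$, then the coefficient of $T$ in the brackets above is at most $1.1\cdot5\ln2<4$. So (4.8) and (4.7) remain true for all sufficiently large $T$, although $\tau$ may now grow like a small power of $n$.

**Remark 4.2** We have not optimized the constants in (1.3), and its lower bound is informative only when $k+1>(l+1)^{8\lambda}$. That bound covers standard P-matrix LCPs as models, but the matching upper bound uses general blocks. All our results concern the $\infty$-norm. The corresponding trade-off for the Euclidean version of (1.2) remains open.

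## 5 Examples

We give one application of Theorem 3.1 and three examples that delimit Theorem 4.2.

**Example 5.1** Let $\mathbf M$ have the row $\mathcal W$-property and let $p\ge2(\kappa(\mathbf M)+2)H_k$. Suppose that $\mathbf q$ is observed with a random error $\xi$. Assume that each entry of $\xi$ has $p$th absolute moment at most $\varepsilon^p$, with arbitrary dependence between entries.

For $x=x^*(\mathbf q+\xi)$, we have $|r_i(x)|\le\max_j|(\xi_j)_i|$. Since $(k+1)^{1/p}\le e^{1/6}$, inequality (1.4) gives

$$\big(\mathbb E|x_i^*(\mathbf q+\xi)-x_i^*(\mathbf q)|^p\big)^{1/p}\le3\beta(\mathbf M)\varepsilon\qquad\text{for every }i.$$

The estimate obtained from (1.2) is $((k+1)n)^{1/p}\beta(\mathbf M)\varepsilon$.

**Example 5.2** Let $\mathbf M=(I,\dots,I)$, with any $n$. Then $x^*=-\min_jq_j$ and $\beta(\mathbf M)=\kappa(\mathbf M)=1$. Apply Lemma 4.2 with $l=1$ and $\delta=1$. The selections realized by a model of loss at most $\lambda$ take at most

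$$K_1=2\big(2\lambda(\lambda+2)\big)^{\lambda+2}$$

values at each row. By Lemma 4.1,

$$R_1(\mathbf M,\lambda)\ge\big((k+1)/K_1\big)^n.$$

Thus even for these uncoupled problems, bounded loss requires $\Omega(k)^n$ models. A single model has loss $\Omega(\log k/\log\log k)$.

**Example 5.3** The last bound is attained. It is enough to treat $n=1$, since copies of a model can be placed side by side. Let $h=\lceil\log_2(k+1)\rceil\ge2$, $\omega\ge2$ and $\theta=1-1/\omega$. Label the binary words $w$ of length $h$ by numbers $q_w$ that run through $q_0,\dots,q_k$. Consider

$$y_w/\omega-q_w=0\quad(|w|=h),\qquad\min_{j=0,1}(\theta y_{wj}-y_w)=0\quad(0\le|w|<h),$$

where each linear equation is repeated in both blocks. The output $-y_\emptyset/(\omega\theta^h)$ equals $x^*$.

If $B\in\mathcal C(\mathbf A)$ and $\|By\|\le1$, downward induction gives $|y_w|\le\omega$ for all $w$, because $\theta\omega+1=\omega$. Hence $\mathbf A$ has the row $\mathcal W$-property, and

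$$\kappa(\mathbf A)\le2\omega,\qquad\tau\le\theta^{-h}\le e^{2h/\omega}.$$

The choice $\omega=4h/\ln h$ gives loss at most $8h/\ln h$. So the optimal loss of a single two-block model in Example 5.2 has order $\log k/\log\log k$. The full logarithm in Corollary 4.1 requires coupled rows.

The choice $\omega=2$ keeps $\kappa(\mathbf A)$ bounded as $k\to\infty$, and the choice $\omega=h$ keeps $\tau$ bounded. Neither condition in (4.2) alone would give a growing lower bound here.

**Example 5.4** In the scalar problem, allowing approximation does not help. Let $n=1$ and $\mathbf M=(1,\dots,1)$. Suppose that a two-block model of loss at most $\lambda$ has output within $1/4$ of $x^*$ at the $k+2$ vectors $0,-e_0,\dots,-e_k$. Put $y^s=z(0)-z(-e_s)$. Then

$$|Cy^s+Fe_s|=|f(0)-f(-e_s)|\ge\tfrac12.$$

For the data $-e_s$, the residual $\rho^s$ of (4.1) at $z(0)$ satisfies $|\rho_g^s|\le\max_j|(Q_j)_{gs}|$. By Lemma 2.2(i), $\rho^s=G_sy^s$ for some $G_s\in\mathcal C(\mathbf A)$. The proof of Lemma 4.2 therefore applies with $\delta=1/2$ and gives

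$$k+1\le2\big(4\lambda(\lambda+2)\big)^{\lambda+2}.$$

Again $\lambda=\Omega(\log k/\log\log k)$.

## References

[1] M. Borzechowski, J. Fearnley, S. Gordon, R. Savani, P. Schnider and S. Weber, "Two choices are enough for P-LCPs, USOs, and colorful tangents," ICALP 2024, LIPIcs, vol. 297, article 32, 2024.

[2] X. Chen and S. Xiang, "Computation of error bounds for P-matrix linear complementarity problems," Math. Programming, vol. 106, pp. 513-525, 2006.

[3] R.W. Cottle and G.B. Dantzig, "A generalization of the linear complementarity problem," J. Comb. Theory, vol. 8, pp. 79-90, 1970.

[4] J.-P. Dussault and J.Ch. Gilbert, "Exact computation of an error bound for a generalized linear complementarity problem with unique solution," preprint hal-03389023, 2021.

[5] M.S. Gowda and R. Sznajder, "The generalized order linear complementarity problem," SIAM J. Matrix Anal. Appl., vol. 15, pp. 779-795, 1994.

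[6] L. de Haan, "A spectral representation for max-stable processes," Ann. Probab., vol. 12, pp. 1194-1204, 1984.

[7] L. Klaus, "A strongly polynomial reduction for linear programs over grids," arXiv:1405.1827, 2014.

[8] R. LePage, M. Woodroofe and J. Zinn, "Convergence to a stable distribution via order statistics," Ann. Probab., vol. 9, pp. 624-632, 1981.

[9] I.Ya. Šneĭberg, "Spectral properties of linear operators in interpolation families of Banach spaces," Mat. Issled., vol. 9, pp. 214-229, 1974.

[10] R. Sznajder and M.S. Gowda, "Generalizations of P₀- and P-properties; extended vertical and horizontal linear complementarity problems," Linear Algebra Appl., vol. 223/224, pp. 695-715, 1995.

[11] S. Wu and H. Wang, "New error bounds for the extended vertical LCP," arXiv:2202.13036, 2022.

[12] M. Zamani and M. Hladík, "Error bounds and a condition number for the absolute value equations," arXiv:1912.12904.

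[13] B. Zhang, D. Jiang, D. He and L. Wang, "Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective," NeurIPS 2022, arXiv:2210.01787.

[14] C. Zhang, X. Chen and N. Xiu, "Global error bounds for the extended vertical LCP," Comput. Optim. Appl., vol. 42, pp. 335-352, 2009.

[15] J.P. Zimmermann, "Two hidden layer suffice: the caterpillar net," arXiv:2610.26795, 2026.
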